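\documentclass[]{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[authoryear]{natbib}

\startlocaldefs
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{A Short Proof of Consistency and Variance Formulas for Quasi-Randomization Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{A Short Proof for Quasi-Randomization Estimators}

\begin{abstract}
A non-probability sample can be weighted by participation probabilities that are estimated with the help of a reference survey. Beresovsky, Gershunskaya and Savitsky gave the convergence rate and asymptotic variances of three such methods. We prove their theorem for the three methods at once, using one expansion of a weighted average and one inequality. No joint estimating system, block inversion or method-by-method differentiation is needed. The same argument shows that the estimators exist and that the linearization error is negligible, which the original derivation takes for granted. We state the regularity conditions left implicit there, and show by examples that the theorem is false if any one of them is deleted.
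\end{abstract}

\begin{keyword}
\kwd{Design consistency}
\kwd{implicit logistic regression}
\kwd{linearization}
\kwd{non-probability sample}
\kwd{participation probabilities}
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Since \citet{neyman} and \citet{ht}, inference from surveys has rested on knowing the probability with which each unit is selected. Volunteer panels and administrative files come with no such probabilities. Quasi-randomization methods postulate a model for them, fit the model by comparing the data with a probability sample from the same population, and weight by the inverse fitted values. The weights then depend on two samples, and the error of the weighted mean has to be traced to both.

\citet{clw} (CLW) fit the model by a pseudo-likelihood for the participation indicators. A second line of work, which includes \citet{elliott}, \citet{wvl} and \citet{savitsky}, pools the samples and models the source of each record. It leads to the implicit logistic regression (ILR) of \citet{beresovsky} and to its pseudo-likelihood version (PILR).

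The main result of \citet{bgs} (BGS), their Theorem 3.1, says that the CLW, ILR and PILR estimators converge at the inverse square root of the smaller sample size, and gives their asymptotic variances. The derivation follows the pattern of \citet{binder}. It expands a joint system for the mean and the model parameters, inverts a block Jacobian and multiplies out a sandwich matrix. It then computes the blocks and bounds their products, once for ILR and once for PILR. The CLW case is quoted from \citet{clw}. The existence of a solution and the size of the Taylor remainder are not addressed.

We give a simpler proof. The three scores differ only by a factor $1/(1+\kappa_ie^{\bbeta^T\bx_i})$, where $\kappa_i$ is a known constant. A change of parameter multiplies each term of the score, and of the weighted mean, by an elementary function of one variable whose derivatives are bounded regardless of $\kappa_i$ and of the sampling fractions. A single scalar expansion therefore serves throughout. One inequality gives both existence and the rate, and the variances are those of two independent weighted totals. The only tools are Taylor's formula and the inequalities of Markov and Cauchy--Schwarz.

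Several ingredients are known. A general class of unbiased estimating equations for participation probabilities appears in \citet{clw} and \citet{wu}, and \citet{wvl} noted that their score belongs to it. Closest to our starting point, \citet{beaumont} obtain many existing methods from one estimating function. The logistic form of the factor is familiar from case-control studies with contaminated controls \citep{li}. Substituting the expansion of the model parameters into a weighted mean is standard in nonresponse adjustment \citep{kk}, and \citet{lk} linearize a related conditional likelihood estimator under a small-overlap condition. Locating a root by the sign of the radial derivative is classical \citep{as,fk}; we use it in place of the contraction arguments of the general theory \citep{js,kuchibhotla}. Our contribution is to reduce the whole theorem to Lemma~\ref{lem:exp} by means of identities \eqref{eq:fg}.

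The statement itself needs one correction. Under only the two regularity conditions printed in BGS, the theorem is false: nothing there restricts the study variable or the dependence in the reference design. We prove all of its conclusions, for all three methods and any ratio of sample sizes, with the missing conditions written out.

Section~\ref{sec:models} puts the scores in a common form. It also gives an exact version of the auxiliary covariance result of BGS. Section~\ref{sec:theory} states the main theorem and examines its conditions, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendices.

\section{Estimation of participation probabilities}\label{sec:models}

\subsection{Setup and notation}

Unit $i$ of the population $U=\{1,\dots,N\}$ carries fixed values $y_i\in\mathbb{R}$ and $\bx_i\in\mathbb{R}^d$. Sums run over $U$ unless indicated otherwise, and
\[
\av{v_i}=N^{-1}\sum v_i
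\]
denotes a population average. The target is $\mu=\av{y_i}$.

Let $I_{ci}$ and $I_{ri}$ indicate membership in the convenience sample $S_c$ and the reference sample $S_r$. The reference design has known inclusion probabilities $\pi_{ri}>0$ and weights $w_{ri}=1/\pi_{ri}$. The selection model is that of BGS.
\begin{enumerate}
\item[A1:] $P\{I_{ci}=1\}=p_i:=\pi_{ci}(\bbeta_0)$, where $\operatorname{logit}\pi_{ci}(\bbeta)=\bbeta^T\bx_i$.
\item[A2:] The $I_{ci}$ are pairwise independent.
\item[A3:] The two samples are drawn independently.
\end{enumerate}
Positivity and ignorability are contained in A1. We write $W_{ci}=I_{ci}/p_i$ and $W_{ri}=I_{ri}/\pi_{ri}$. Both are nonnegative with mean one.

\subsection{Direct estimation}

The CLW pseudo log-likelihood is
\begin{equation}\label{eq:direct}
\ell(\bbeta)=\sum\big[I_{ci}\bbeta^T\bx_i+W_{ri}\log\{1-\pi_{ci}(\bbeta)\}\big].
\end{equation}
Its gradient is $\sum\{I_{ci}-W_{ri}\pi_{ci}(\bbeta)\}\bx_i$.

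\subsection{Indirect estimation}

The indirect methods use the stacked sample $S_c+S_r$, in which a unit selected twice has two records. BGS motivate them by the following model for two distinct entries $i,j$ of a doubled population, given their covariates. The entries receive labels drawn without replacement from $N$ labels ``$c$'' and $N$ labels ``$r$''. Given the labels, they are sampled independently, entry $k$ with probability $p_k$ under ``$c$'' and $\pi_{rk}$ under ``$r$''. Let $I_{zk}$ indicate the label ``$c$''.

\begin{theorem}\label{th:stack}
In this model, a sampled entry $k$ has $I_{zk}=1$ with probability $\pi_{zk}=p_k/(p_k+\pi_{rk})$. Given that both entries are sampled,
\[
Cov(I_{zi},I_{zj})=-\frac{(2N-1)\,\pi_{zi}(1-\pi_{zi})\,\pi_{zj}(1-\pi_{zj})}
{\{N-1+\pi_{zi}(1-\pi_{zj})+\pi_{zj}(1-\pi_{zi})\}^2}.
\]
\end{theorem}

The first assertion is due to \citet{savitsky}. The second makes exact the order $-O(N^{-1})$ in Theorem 2.2 of BGS. The proof is in Appendix~\ref{app:stack}; the main theorem does not depend on it.

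Put $\rho_i=\pi_{ri}$ for ILR and $\rho_i=1$ for PILR, and let $\theta_i(\bbeta)=\pi_{ci}(\bbeta)/\{\pi_{ci}(\bbeta)+\rho_i\}$. In BGS, $\theta_i$ is called $\pi_{zi}$ and $\pi_{\delta i}$, respectively. Both criteria read
\begin{equation}\label{eq:indirect}
\ell(\bbeta)=\sum\big[I_{ci}\log\theta_i(\bbeta)+\rho_iW_{ri}\log\{1-\theta_i(\bbeta)\}\big].
\end{equation}
The gradient of $\operatorname{logit}\theta_i$ is $(1-\pi_{ci})\bx_i$, and $\rho_i\theta_i=(1-\theta_i)\pi_{ci}$. So the gradient of \eqref{eq:indirect} is that of \eqref{eq:direct} with the $i$th term multiplied by $(1-\theta_i)(1-\pi_{ci})$. All three scores are therefore
\begin{equation}\label{eq:score}
S(\bbeta)=\sum a_i(\bbeta)\{I_{ci}-W_{ri}\pi_{ci}(\bbeta)\}\bx_i,
\qquad a_i(\bbeta)=\frac{1}{1+\kappa_ie^{\bbeta^T\bx_i}},
\end{equation}
with $\kappa_i=0$ for CLW and $\kappa_i=1+1/\rho_i$ otherwise. From now on, $a_i$ and $\theta_i$ without an argument are evaluated at $\bbeta_0$.

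\subsection{Inverse probability weighted estimator}

A solution $\hat\bbeta$ of $S(\bbeta)=\mathbf{0}$ gives the H\'ajek estimator
\[
\hat\mu=\frac{\sum_{i\in S_c}y_i/\pi_{ci}(\hat\bbeta)}{\sum_{i\in S_c}1/\pi_{ci}(\hat\bbeta)}.
\]

\section{Theoretical properties}\label{sec:theory}

\subsection{Consistency and asymptotic variances}

Limits are taken along a sequence of populations with $d$ fixed. The expected sample sizes are $n_c$ and $n_r$, and $n=\min(n_c,n_r)\to\infty$. The parameter $\bbeta_0$ may change along the sequence, and either sampling fraction may tend to zero. The conditions printed in BGS are the following.
\begin{enumerate}
\item[C1:] $\sum\bx_i\bx_i^T$ is positive definite.
\item[C2:] All ratios $Np_i/n_c$ and $N\pi_{ri}/n_r$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.
\end{enumerate}
Their proof also uses orders of magnitude for the inverse Jacobian, the population moments and the design variance, and it discards a remainder. These four steps do not follow from C1--C2. We supply one condition for each, with $K$ a constant.
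\begin{enumerate}
\item[R1:] The eigenvalues of $\av{(1-p_i)^2\bx_i\bx_i^T}$ are at least $1/K$.
\item[R2:] $\av{\|\bx_i\|^2+(y_i-\mu)^2}\le K$.
\item[R3:] $Var\av{W_{ri}v_i}\le K\av{v_i^2}/n_r$ for all fixed numbers $v_i$.
\item[R4:] $M:=\max_i\|\bx_i\|=o(n^{1/2})$.
\end{enumerate}

The ILR and PILR equations can have distant extra roots, so one must say which root is meant. Call $\hat\bbeta$ a \emph{local solution} if $P\{S(\hat\bbeta)=\mathbf{0}\}\to1$ and $M\|\hat\bbeta-\bbeta_0\|=o_p(1)$. With bounded covariates, every consistent solution is local. Remark~\ref{rem:root} shows how to select a local solution from the data.

Define
\begin{align*}
\bH&=\sum a_ip_i(1-p_i)\bx_i\bx_i^T, &
\bA&=\sum a_i^2p_i(1-p_i)\bx_i\bx_i^T,\\
\bC&=\sum a_i(1-p_i)(y_i-\mu)\bx_i, &
\bD&=Var\Big[\sum_{i\in S_r}w_{ri}a_ip_i\bx_i\Big],
\end{align*}
and $\bb=\bH^{-1}\sum(1-p_i)(y_i-\mu)\bx_i$. As in BGS, an asymptotic variance is the variance of the linear term of an estimator. The linear terms will be
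\[
L_\beta=\bH^{-1}S(\bbeta_0),\qquad
L_\mu=N^{-1}\Big\{\sum W_{ci}(y_i-\mu)-\bb^TS(\bbeta_0)\Big\}.
\]

\begin{theorem}[Consistency and variances]\label{th:main}
Assume A1--A3, C1--C2 and R1--R4. For each of CLW, ILR and PILR, a local solution exists. Every local solution satisfies $(\hat\mu-\mu,\hat\bbeta-\bbeta_0)=O_p(n^{-1/2})$ and
\[
\hat\mu-\mu=L_\mu+o_p(n^{-1/2}),\qquad \hat\bbeta-\bbeta_0=L_\beta+o_p(n^{-1/2}).
\]
The linear terms have mean zero, and
\begin{align}
Var(L_\mu)&=N^{-2}\Big\{\sum\frac{1-p_i}{p_i}(y_i-\mu)^2-2\bb^T\bC+\bb^T(\bA+\bD)\bb\Big\},\label{eq:varmu}\\
Var(L_\beta)&=\bH^{-1}(\bA+\bD)\bH^{-1}.\label{eq:varbeta}
\end{align}
Identities \eqref{eq:varmu} and \eqref{eq:varbeta} are exact and hold without R1--R4.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}
These are the formulas of BGS. For CLW, set $a_i=1$. For ILR and PILR, substitute $a_i=(1-\theta_i)(1-p_i)$, $1-a_i=(1+\rho_i)\theta_i$ and $p_i=(p_i+\rho_i)\theta_i$ to get
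\begin{align*}
\bC&=\sum(y_i-\mu)(1-\theta_i)(1-p_i)^2\bx_i,\\
\bH&=\sum(p_i+\rho_i)\theta_i(1-\theta_i)(1-p_i)^2\bx_i\bx_i^T,\\
\bA&=\bH-\sum(1+\rho_i)p_i\theta_i(1-\theta_i)(1-p_i)^2\bx_i\bx_i^T.
\end{align*}
The coefficient of $\bx_i$ in $\bD$ is $w_{ri}p_i(1-\theta_i)(1-p_i)$, which for ILR equals $\theta_i(1-p_i)$.
\end{remark}

\begin{remark}\label{rem:root}
For CLW there is no root to choose. The entries of $\av{W_{ri}\bx_i\bx_i^T}$ have variance $O(M^2/n)=o(1)$ by R2--R4, so by R1 this matrix is positive definite with probability tending to one. Then \eqref{eq:direct} is strictly concave and the local solution is its only stationary point. For ILR or PILR, take the root nearest to the CLW estimate. By the theorem and the triangle inequality it is within $O_p(n^{-1/2})$ of $\bbeta_0$, hence local.
\end{remark}

\begin{remark}
Condition R3 follows from C2 whenever distinct reference indicators have nonpositive covariances, as under Poisson or stratified simple random sampling. Indeed, $Var(\sum W_{ri}v_i)\le\sum v_i^2/\pi_{ri}$ when all $v_i\ge0$, and splitting into positive and negative parts costs a factor of two. For other designs, it suffices in Theorem~\ref{th:main} that R3 hold for the entries of $a_ip_i\bx_i$ and $(a_i-p_i)a_ip_i\bx_i\bx_i^T$, the only variables to which the proof applies it.
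\end{remark}

\subsection{Analysis of the regularity conditions}

None of R1--R4 can be deleted. Each of the four examples below satisfies A1--A3, C1--C2 and the other three conditions, yet consistency fails. Take $d=1$ and $\beta_0=0$, so that $p_i=1/2$. Unless stated otherwise, both samples are Poisson, $\pi_{ri}=1/2$, $x_i=1$ and $y_i=0$.

\emph{Without R1.} Let all $x_i=N^{-1/2}$. Each method gives $\hat\beta=N^{1/2}\operatorname{logit}\{|S_c|/(2|S_r|)\}$, which has a nondegenerate normal limit.

\emph{Without R2.} Let $y_1=N$. Then $\mu=1$, but $\hat\mu=0$ whenever $1\notin S_c$.

\emph{Without R3.} Let $x_i=1$ on one half of $U$ and $x_i=-1$ on the other, and let $S_r$ be one of the halves, chosen by a fair coin. Then $|S(0)|/N\to a_1/2>0$ in probability, while $|S'|\le N$ everywhere. No root approaches zero.

\emph{Without R4.} Let $\pi_{ri}=N^{-1/2}$ for all $i$, $x_1=N^{1/2}$ and $y_1=1$. Condition on $1\in S_c\setminus S_r$, an event whose probability tends to $1/2$. The CLW estimate is
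\[
\hat\beta=\operatorname{logit}\frac{|S_c|-1+N^{1/2}}{N^{1/2}|S_r|},
\]
and $N^{1/4}\hat\beta$ is asymptotically normal with mean 0 and variance 4. With probability bounded away from zero, unit 1 thus has weight above $\exp(N^{1/4})$ while the other weights total $O(N)$. Then $\hat\mu$ is close to 1, although $\mu=1/N$.

Nor can the theorem hold for every ILR or PILR root. Let $x_1=1/2$, so that all conditions hold, and condition on $1\in S_c\setminus S_r$. As $\beta\to\infty$, unit 1 contributes a positive term of order $e^{-\beta/2}$ to \eqref{eq:score}, and the others contribute $O(Ne^{-\beta})$. Since $S(1)<0$ with probability tending to one, there is a root in $(1,\infty)$.

\section{Concluding remarks}\label{sec:conclusion}

The three methods share one proof because each is the CLW score multiplied termwise by a logistic factor. The choice of method enters only through the size of that factor, in \eqref{eq:scale}. Only first and second moments of the sampling indicators are used. In particular, the proof needs neither a small overlap between the samples nor the near independence of the stacked indicators.

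\begin{appendix}

\section{Proof of Theorem \ref{th:stack}}\label{app:stack}

The two labels of one entry are equally likely, so the first assertion is Bayes' rule. For two entries, each matching pair of labels has prior weight $N-1$ and each mixed pair has weight $N$. The conditional probabilities $P_{11},P_{00},P_{10},P_{01}$ of $(I_{zi},I_{zj})$ are thus proportional to
\begin{gather*}
(N-1)\pi_{zi}\pi_{zj},\qquad (N-1)(1-\pi_{zi})(1-\pi_{zj}),\\
N\pi_{zi}(1-\pi_{zj}),\qquad N(1-\pi_{zi})\pi_{zj}.
\end{gather*}
These four numbers add up to the expression in braces in the theorem. The covariance of two indicators is $P_{11}P_{00}-P_{10}P_{01}$, and $(N-1)^2-N^2=-(2N-1)$. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $W_i$ stand for either $W_{ci}$ or $W_{ri}$. For fixed numbers $v_i$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\av{W_iv_i}=\av{v_i}+O_p\big(\av{v_i^2}^{1/2}n^{-1/2}\big).
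\end{equation}
The variance bound is R3 for $W_{ri}$. For $W_{ci}$ it follows from A2 and $Var(W_{ci})\le1/p_i\le N/(c_1n)$.

Below, $\bt$ is any random vector with $M\|\bt\|=o_p(1)$, possibly depending on both samples. We put $u_i=\bx_i^T\bt$ and write $o_p(\|\bt\|)$ for $o_p(1)\|\bt\|$.

\begin{lemma}\label{lem:exp}
Let $z_i$ be fixed numbers with $\av{z_i^2}=O(1)$. Let $h_i$ be fixed functions with $h_i(0)=1$ and with first two derivatives bounded on $[-1,1]$ by a common constant. Then
\[
\av{W_iz_ih_i(u_i)}=\av{W_iz_i}+\av{z_ih_i'(0)\bx_i^T}\bt+o_p(\|\bt\|).
\]
\end{lemma}

\begin{proof}
When $M\|\bt\|\le1$, Taylor's formula writes the left side as
\[
\av{W_iz_i}+\av{W_iz_ih_i'(0)\bx_i^T}\bt+O(M\|\bt\|^2)\,\av{W_i|z_i|\,\|\bx_i\|}.
\]
By \eqref{eq:cheb} and R4, deleting $W_i$ from the middle average changes it by $O_p(Mn^{-1/2})=o_p(1)$. The last average is $O_p(1)$, because its mean is bounded by the Cauchy--Schwarz inequality and R2.
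\end{proof}

\textbf{The score.}
The logistic forms of $a_i(\cdot)$ and $\pi_{ci}(\cdot)$ give
\begin{equation}\label{eq:fg}
\begin{aligned}
a_i(\bbeta_0+\bt)&=a_if_i(u_i), & f_i(u)&=1/\{a_i+(1-a_i)e^{u}\},\\
\pi_{ci}(\bbeta_0+\bt)&=p_i/g_i(u_i), & g_i(u)&=p_i+(1-p_i)e^{-u}.
\end{aligned}
\end{equation}
The functions $f_i$, $g_i$ and $f_i/g_i$ equal 1 at zero and are smooth in $(u,a_i,p_i)$ on the compact set $[-1,1]\times[0,1]^2$. Each can therefore serve as $h_i$.

For CLW, $a_ip_i=p_i$. Otherwise $a_ip_i=(1-p_i)(p_i^{-1}+\rho_i^{-1})^{-1}$, where the last factor lies between $\min(p_i,\rho_i)/2$ and $\min(p_i,\rho_i)$. Put $s=n$ for ILR and $s=n_c$ for the other two methods. By C2,
\begin{equation}\label{eq:scale}
\tfrac12c_1(1-p_i)\le Na_ip_i/s\le c_2.
\end{equation}
Hence $\bz_i=(Na_ip_i/s)\bx_i$ has $\av{\|\bz_i\|^2}=O(1)$ by R2, and the eigenvalues of $\bH/s=\av{(1-p_i)\bz_i\bx_i^T}$ are at least $c=c_1/(2K)$ by R1.

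Since $f_i'(0)-(f_i/g_i)'(0)=g_i'(0)=-(1-p_i)$, the lemma, applied to each coordinate, gives
\begin{equation}\label{eq:lin}
\begin{aligned}
S(\bbeta_0+\bt)/s&=\av{W_{ci}\bz_if_i(u_i)}-\av{W_{ri}\bz_i(f_i/g_i)(u_i)}\\
&=S(\bbeta_0)/s-(\bH/s)\bt+o_p(\|\bt\|).
\end{aligned}
\end{equation}
Here $S(\bbeta_0)/s=\av{W_{ci}\bz_i}-\av{W_{ri}\bz_i}$ has mean zero and is $O_p(n^{-1/2})$ by \eqref{eq:cheb}.

\textbf{Rate and existence.}
Suppose that $\bt^TS(\bbeta_0+\bt)\ge0$ with probability tending to one. Multiplying \eqref{eq:lin} by $\bt^T$ gives, on that event,
\begin{equation}\label{eq:rate}
\{c-o_p(1)\}\|\bt\|^2\le\|\bt\|\,\|S(\bbeta_0)/s\|,
\qquad\text{so that}\qquad \bt=O_p(n^{-1/2}).
\end{equation}
This applies to $\bt=\hat\bbeta-\bbeta_0$ for every local solution, and \eqref{eq:lin} then yields $\bt=L_\beta+o_p(n^{-1/2})$.

For existence, let $\bt$ maximize $\ell(\bbeta_0+\bt)$ over the ball $\|\bt\|\le\delta=(Mn^{1/2})^{-1/2}$. By R4, $M\delta\to0$ and $n^{1/2}\delta\to\infty$. Shrinking $\bt$ cannot increase $\ell$, so $\bt^TS(\bbeta_0+\bt)\ge0$, and \eqref{eq:rate} gives $\|\bt\|=o_p(\delta)$. With probability tending to one the maximizer is interior, and so $\bbeta_0+\bt$ is a local solution.

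\textbf{The mean.}
For a local solution $\hat\bbeta=\bbeta_0+\bt$, identities \eqref{eq:fg} and the lemma, with $z_i=y_i-\mu$ and with $z_i=1$, give
\begin{align*}
\hat\mu-\mu&=\frac{\av{W_{ci}(y_i-\mu)g_i(u_i)}}{\av{W_{ci}g_i(u_i)}}\\
&=\frac{\av{W_{ci}(y_i-\mu)}-\av{(1-p_i)(y_i-\mu)\bx_i^T}\bt+o_p(n^{-1/2})}{1+o_p(1)}.
\end{align*}
The first average in the last numerator has mean zero and is $O_p(n^{-1/2})$ by \eqref{eq:cheb}. The second is $O(1)$ by R2. Thus $\hat\mu-\mu=O_p(n^{-1/2})$, and inserting $\bt=L_\beta+o_p(n^{-1/2})$ gives $\hat\mu-\mu=L_\mu+o_p(n^{-1/2})$.

\textbf{The variances.}
Write
\[
T=\sum I_{ci}\frac{y_i-\mu}{p_i},\qquad
S(\bbeta_0)=\sum I_{ci}a_i\bx_i-\sum_{i\in S_r}w_{ri}a_ip_i\bx_i.
\]
The $I_{ci}$ are uncorrelated, have variances $p_i(1-p_i)$, and are independent of $S_r$. Therefore
\begin{gather*}
Var(T)=\sum\frac{1-p_i}{p_i}(y_i-\mu)^2,\\
Cov\{S(\bbeta_0),T\}=\bC,\qquad Var\{S(\bbeta_0)\}=\bA+\bD.
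\end{gather*}
As $NL_\mu=T-\bb^TS(\bbeta_0)$ and $L_\beta=\bH^{-1}S(\bbeta_0)$, this proves \eqref{eq:varmu} and \eqref{eq:varbeta}. \qed

\end{appendix}

\end{document}
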